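# Statistical Inference with LinUCB under an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Tan and Wei (2025) proved a central limit theorem for LinUCB on the unit ball with linear rewards. Their algorithm uses only the direction of its ridge estimate. We ask what the same algorithm does when the mean reward is $f(\langle a,\theta^\star\rangle)$ for an unknown increasing link $f$. The answer is governed by one number,
$$\kappa=\frac{d+3}{4}\left(\frac{f(1)}{f'(1)}-1\right).$$
For a broad class of links with $|\kappa|<1$, the design has the same spectrum as in the linear model and the estimate is asymptotically normal, but its variance is inflated by exactly $1/(1-\kappa^2)$. We give a confidence set that corrects for this without knowing $f$. The threshold $\kappa=1$ is sharp: above it, the estimation error grows until it is comparable to the exploration bonus. Far above it, learning nearly stops. Adding a large constant to linear rewards raises the regret to $T^{1-\eta}$, with $\eta$ as small as we please.

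## 1 Introduction

Classical inference applies to adaptively collected data when the design matrix is asymptotically deterministic (Lai and Wei, 1982). Fan, Tan and Wei (2025) found such a structure for LinUCB on the unit ball. The leading eigenvector of the design aligns with $\theta^\star$, and every other eigenvalue is asymptotic to
$$n_T=\beta\sqrt{2T/(d+1)},$$
where $\beta$ scales the exploration bonus.

Two features of their work suggest that linearity might be dispensable. Their algorithm normalizes the ridge estimate, so only its direction matters. Their limiting design is also isotropic around $\theta^\star$. For i.i.d. spherically symmetric designs, least squares recovers the direction of $\theta^\star$ even through an unknown link (Brillinger, 1982; Li and Duan, 1989). We therefore consider the rewards
$$r_t=f(\langle a_t,\theta^\star\rangle)+\epsilon_t,\qquad \|\theta^\star\|=1,\tag{1}$$
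and ask:

> *Does the symmetry that LinUCB creates for itself protect its inference against an unknown link?*

The question is nontrivial already for $f(x)=b+x$. The baseline $b$ changes neither the best action nor any reward gap, but no linear function on the sphere represents it.

### 1.1 Prior art

For $f(x)=x$, Fan, Tan and Wei show that the projection of $\sqrt{n_T}(\widehat\theta_T-\theta^\star)$ onto $(\theta^\star)^\perp$ converges to $\mathcal N(0,\sigma^2I_{d-1})$. Subsequent work treats efficient inference under directional stability (Shen et al., 2026), finite action sets with small gaps (Liu, Tan and Xu, 2026), and regret with an arbitrary fixed bonus (Ben Yahmed et al., 2026). These results for LinUCB concern linear rewards.

Under misspecification, Liu et al. (2025) obtain $\widetilde O(\sqrt T)$ regret for LinUCB when the model error is at most an $O(1/(d\sqrt{\log T}))$ fraction of the suboptimality gap. This eventually excludes every fixed $b\ne0$, and it gives no limit law. Guo and Xu (2026) study inference for misspecified contextual bandits by inverse probability weighting, which requires a randomized policy. We know of no limit law for LinUCB under (1).

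### 1.2 Our contributions

- **An explicit limit law.** Theorem 1 gives the asymptotic variance $\sigma^2/[f'(1)^2(1-\kappa^2)]$ and the leading constant of the regret. For fixed $d$, it contains the theorem of Fan, Tan and Wei as the case $f(x)=x$.
- **Inference without the link.** Corollary 1 estimates the correction from two averages of the rewards.
- **A sharp threshold.** Theorem 2 shows that the error stays negligible relative to the bonus when $\kappa<1$, and does not when $\kappa>1$.
- **Nearly linear regret from a constant.** Theorem 3 shows this for every subpolynomial bonus with $\beta\gg\sqrt{\log\log T}$.

### 1.3 Other related works

**Single-index bandits.** Ma and Cai (2025), Arya et al. (2026) and Dey et al. (2026) design algorithms for unknown links. We leave LinUCB unchanged. Besbes and Zeevi (2015) show that a misspecified linear model can find an optimal price under prescribed perturbations.

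**Stochastic approximation.** Our proof reduces LinUCB to a Robbins–Monro recursion with a mistuned gain. The resulting variance and phase transition are classical for such recursions (Sacks, 1958) and for urns (Freedman, 1965). The reduction and the value of the gain are new. We borrow the picture of a leading direction over an isotropic bulk from Fan, Tan and Wei, but use none of their theorems.

### 1.4 Organization and notation

Section 2 describes the algorithm, Section 3 states the results, and Section 4 follows the design through four phases. The appendices contain the proofs.

We fix $d\ge2$, put $m=d-1$, and let $T\to\infty$. The columns of $U\in\mathbb R^{d\times m}$ are an orthonormal basis of $(\theta^\star)^\perp$. Matrix norms are Frobenius norms, and $\Delta x_t=x_{t+1}-x_t$. Unless stated otherwise, constants $c,C$ and those implicit in $O,\lesssim,\asymp$ may depend on $d$, $f$ and the noise. "With high probability" means with probability tending to one.

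## 2 Preliminaries

Define
$$\Lambda_t=I+\sum_{s\le t}a_sa_s^\top,\qquad h_t=\sum_{s\le t}a_sr_s,\qquad \overline\theta_t=\Lambda_t^{-1}h_t,\qquad \widehat\theta_t=\overline\theta_t/\|\overline\theta_t\|,$$
with $\widehat\theta_t$ any unit vector if $\overline\theta_t=0$. As in Fan, Tan and Wei, LinUCB plays
$$a_{t+1}\in\arg\max_{\|a\|\le1}\ \langle a,\widehat\theta_t\rangle+\beta\|a\|_{\Lambda_t^{-1}}.\tag{2}$$
Ties are broken by any rule measurable with respect to the history $\mathcal F_t$. By homogeneity, $\|a_t\|=1$. The regret is $\mathrm{Reg}_T=\sum_{t\le T}[f(1)-f(\langle a_t,\theta^\star\rangle)]$.

## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Noise).** Given $\mathcal F_{t-1}$, the noise $\epsilon_t$ is centered and sub-Gaussian with a fixed variance proxy. Its conditional variance is $\sigma^2(a_t)$ for a continuous function $\sigma^2(\cdot)$, and $\sigma^2:=\sigma^2(\theta^\star)>0$.

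**Assumption 2 (Bonus).** The bonus $\beta=\beta(T)$ satisfies $\beta/\sqrt{\log\log T}\to\infty$ and $\log\beta=o(\log T)$.

**Assumption 3 (Link).** The link is $C^2$ on $[-1,1]$. With $K_d=\max\{3,(d+3)/4\}$,
$$\min_{[-1,1]} f'>\sqrt d\,|f(0)|,\qquad \frac{f(x)}{f'(x)}-x>-\frac1{K_d}\quad\text{for }x\in[d^{-1/2},1].$$

Assumption 3 implies $\kappa>-1$. It does not require $f$ to be nearly linear. It holds whenever $f'>0$, $f(0)=0$ and $f$ is concave on $[0,1]$, as for centered logistic and probit links of any steepness. It also holds for $b+x$ when $|b|<d^{-1/2}$ and $b>-1/K_d$. For $d\ge10$, these affine links realize every $\kappa\in(-1,1]$ and some $\kappa>1$.

### 3.2 Main theorems: asymptotic normality and its breakdown

**Theorem 1 (Asymptotic normality).** Under Assumptions 1–3, if $\kappa<1$, then
$$\sqrt{n_T}\,U^\top(\widehat\theta_T-\theta^\star)\xrightarrow{d}\mathcal N\left(0,\ \frac{\sigma^2}{f'(1)^2(1-\kappa^2)}I_{d-1}\right).$$
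The leading eigenvector of $\Lambda_T$, oriented toward $\widehat\theta_T$, has the same limit. Every other eigenvalue is $(1+o_p(1))n_T$, and $\mathrm{Reg}_T=(1+o_p(1))f'(1)\,m\,n_T/2$.

Let $\bar r_t$ be the mean of the first $t$ rewards, and let $\widehat\sigma^2$ be the sample variance of all $T$ rewards. Put
$$\widehat\ell=\frac{2T(\bar r_T-\bar r_{\lfloor T/4\rfloor})}{m\,n_T},\qquad \widehat\kappa=\frac{d+3}{4}\left(\frac{\bar r_T}{\widehat\ell}-1\right).$$

**Corollary 1 (Confidence set).** Under the conditions of Theorem 1, the set
$$\left\{\theta\in\mathcal S^{d-1}:\ \|\widehat\theta_T-\theta\|^2\le\frac{\widehat\sigma^2\,\chi^2_{d-1,1-\delta_0}}{\widehat\ell^{\,2}(1-\widehat\kappa^2)\,n_T}\right\}$$
covers $\theta^\star$ with probability tending to $1-\delta_0$.

The next theorem compares the standardized error with the bonus along the whole run.

**Theorem 2 (Sharp threshold).** Under Assumptions 1–3, let
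$$\mathcal E_T=\max_{\beta^2\le t\le T}\sqrt{n_t}\,\|\widehat\theta_t-\theta^\star\|/\beta.$$
If $\kappa<1$, then $\mathcal E_T\to0$ in probability. If $\kappa>1$, then $\mathcal E_T\ge(1+\kappa)/d$ with high probability.

**Theorem 3 (A large baseline).** For every $d\ge2$ and $\eta>0$ there is $b_0$ with the following property. Under Assumptions 1–2, if $f(x)=b+x$ with $b\ge b_0$, then with high probability
$$\|\widehat\theta_T-\theta^\star\|\ge T^{-\eta}\qquad\text{and}\qquad \mathrm{Reg}_T\ge T^{1-\eta}.$$

**A small baseline.** For $f(x)=b+x$ we have $\kappa=b(d+3)/4$. When $d=17$ and $b=0.18$, the spectrum and the regret agree to leading order with those for $b=0$. Yet the uncorrected spherical 95% Wald set has limiting coverage $\mathbb P(\chi^2_{16}\le0.19\,\chi^2_{16,0.95})<1\%$.

**Binary rewards.** For $\pm1$ rewards with log-odds $\langle a,\theta^\star\rangle$, the link is $\tanh(x/2)$ and $\kappa=(\sinh1-1)(d+3)/4$. Theorem 1 applies for $d\le19$, and the second case of Theorem 2 applies for $d\ge20$.

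### 3.3 Technical overview

LinUCB plays close to a cone $\langle a,v_t\rangle=\alpha_t$ around the leading eigenvector $v_t$. On that cone, a constant $b$ equals the linear function $\langle a,bv_t/\alpha_t\rangle$. The regression therefore treats a baseline as evidence for the direction it already holds. For a general link, the intercept of the tangent line acts in the same way.

We isolate this feedback in a statistic $N_t$ that is nearly parallel to $v_t$. At late times,
$$\Delta N_t\approx f'(1)\,(\theta^\star+\kappa v_t)\,\Delta n_t+a_{t+1}\epsilon_{t+1}.$$
In the factor $(d+3)/4=1+m/4$, the first term comes from new exploration and the second from the narrowing of the cone.

The exploration radius is about $\beta$ times the estimation error. The approximation must therefore have relative error $o(1/\beta)$. A Lyapunov argument gives $O(\beta^{-2})$ on average.

## 4 Evolution of the cumulative covariance

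We work under Assumptions 1–2 in two cases. In **case A**, Assumption 3 holds. In **case B**, $f(x)=b+x$ with $b\ge2$.

**The reference curve.** Consider a design $\lambda I+\Gamma vv^\top$ with $\Gamma>0$ and estimate $v$. Put $\mu=\lambda+\Gamma$ and $\pi=\lambda/\mu$, and define $\zeta$ by $1+m\zeta=\beta^2\Gamma^2/(\mu\lambda^2)$. If $\zeta>0$, a one-variable maximization shows that the maximizers in (2) form the cone $\langle a,v\rangle=\alpha$, where
$$\alpha^{-2}=1+m\zeta\pi=1-\pi+\beta^2(1-\pi)^2/\lambda.\tag{3}$$
Put $\rho^2=1-\alpha^2$. The reference curve solves $\dot\mu=\alpha^2$ and $m\dot\lambda=\rho^2$. It starts at $t_0=\lceil\beta\rceil$ from a point with $\mu+m\lambda=t_0+d$ and $\zeta=(1+\pi)/2$. Along it, define
$$k=\frac1\alpha+\frac{\Gamma\dot\alpha}{\alpha^2\dot\lambda},\qquad k_t=\frac1{\Delta\lambda_t}\int_t^{t+1}k\,d\lambda,\qquad L_t=\min\{t^{3/2}/\beta,\ \beta\sqrt t\}.$$

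**Deviation from the curve.** Let $v_t$ be a leading unit eigenvector of $\Lambda_t$. Orient it toward $\widehat\theta_{t_0}$ at time $t_0$ and toward $v_{t-1}$ afterward. Put $\Pi_t=I-v_tv_t^\top$. Since $\operatorname{tr}\Lambda_t=\mu_t+m\lambda_t$, we can write
$$\Lambda_t=(\mu_t-me_t)v_tv_t^\top+(\lambda_t+e_t)\Pi_t+F_t,\qquad \overline\theta_t=R_tv_t+G_t,$$
where $F_tv_t=0$, $\operatorname{tr}F_t=0$ and $G_t\perp v_t$. Set
$$D_t=\frac{\|G_t\|}{\rho_t}+\frac{\|F_t\|}{L_t},\qquad \delta_t=D_t+\frac{|e_t|}{L_t}+\frac1{\Gamma_t},\qquad p_t=\|v_t-\theta^\star\|,\qquad \xi_t=\langle v_t,\theta^\star\rangle.$$
Let $\tilde p_t=p_t$ in case A and $\tilde p_t=0$ in case B.

**The feedback statistic.** Let $\ell_t=f'(\alpha_t)$ and $b_t=f(\alpha_t)-\alpha_t\ell_t$. Define
$$\vartheta_t=\ell_t\theta^\star+\frac{b_t}{\alpha_t}v_t,\qquad N_t=h_t-(\Lambda_t-\lambda_tI)\vartheta_t,\qquad M_t=\langle N_t,v_t\rangle.$$
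We compare $M_t$ with the sequence given by $M^*_{t_0}=M_{t_0}$ and $\Delta M^*_t=(\ell_t\xi_t+b_tk_t)\Delta\lambda_t$.

**Phase I: initial alignment.**

**Proposition 1.** We have $\delta_{t_0}+\tilde p_{t_0}=o_p(1)$. With high probability $c\le M_{t_0}/\lambda_{t_0}\le C$. In case B the bounds may be taken to be $b-1$ and $2db$.

Choose a deterministic sequence $\iota\to0$ such that $\iota\ge\beta^{-1/4}+(\beta^{-2}\log\log T)^{1/4}$ and $\delta_{t_0}+\tilde p_{t_0}\le\iota$ with high probability. Put $\bar\delta=\iota^{1/4}$. Let the algorithm run indefinitely with the same $\beta$, and let $\tau$ be the first $t\ge t_0$ at which either of the following fails:
$$\delta_t+\tilde p_t+|M_t/M_t^*-1|\le\bar\delta,\tag{4}$$
$$p_t\le B_t:=\frac{\alpha_tM_t^*}{2\ell_t\rho_t\mu_t}.\tag{5}$$
If one of the high-probability bounds at $t_0$ fails, set $\tau=t_0$. We call the rounds $t_0\le t<\tau$ *locked*.

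**Phase II: locking.**

**Proposition 2.** With high probability, (4) holds for all $t_0\le t\le\tau\wedge T$. In case A with $\kappa<1$, with high probability $\tau>T$ and $\max_{t_0\le t\le T}p_t/\rho_t\lesssim\bar\delta$.

**Phase III: linear fluctuations.** Put
$$t_1=\lceil\beta^7\rceil,\qquad W_t=\sqrt{n_t}\,U^\top N_t/M_t^*,\qquad \gamma=\frac{1-\kappa}{4(1+\kappa)}.$$

**Proposition 3.** Uniformly over $t_1\le t<\tau$,
$$W_{t+1}=\Big(1-\frac\gamma t\Big)W_t+\Xi_t\epsilon_{t+1}+\frac{o(\|W_t\|)+O(\beta\delta_t)}{t},\qquad \Xi_t=\frac{(1+o(1))\,U^\top a_{t+1}}{f'(1)(1+\kappa)\sqrt{n_t}}.\tag{6}$$
Here $\Xi_t$ and the error term are $\mathcal F_t$-measurable, $\|\Xi_t\|\lesssim t^{-1/2}$, and $\|W_t\|\lesssim\beta$. Also,
$$\|\sqrt{n_t}\,U^\top v_t-W_t\|+\sqrt{n_t}\,\|\widehat\theta_t-v_t\|\lesssim\bar\delta\|W_t\|+\beta D_t.\tag{7}$$
Finally, uniformly over $t\ge t_1$,
$$\mathbb E[D_t^2;\,t<\tau]=o(\beta^{-2}),\qquad \sum_{j=t}^{2t}\frac{\mathbb E[\delta_j;\,j<\tau]}{j}\lesssim\beta^{-2}.\tag{8}$$

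**Phase IV: escape.**

**Proposition 4.** If $\kappa>1$, then $\log\tau=O_p(\log\beta)$.

## 5 Conclusion and future work

The symmetry of LinUCB's design protects it against an unknown link only up to a threshold, and the tolerance shrinks like $4/(d+3)$. Below the threshold, the cost is an explicit variance factor that can be estimated from the data.

We have not treated $\kappa=1$ or $\kappa\le-1$. For $\kappa>1$, Theorem 2 proves that the run leaves the locked regime, but we bound the terminal error from below only for the links of Theorem 3. The regret exponent just above the threshold remains open.

## Appendix A. Technical preparations

The following lemmas are proved in Appendix E.

**Lemma 1 (Reference curve).** The curve exists for all $t\ge t_0$. With constants depending only on $d$:

(a) We have $\mu\asymp t$, $\lambda\asymp\min(t,\beta\sqrt t)$, $\Gamma\asymp\min(t,t^{3/2}/\beta)$, $\rho^2\asymp\lambda/t$ and $L\asymp\rho^2\Gamma$. Also $\alpha\in[d^{-1/2},1]$ and $\Gamma_{t_0}\sim t_0^{3/2}/(d\beta)$.

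(b) We have $0\le\dot\alpha\lesssim\rho^2/t$, and the logarithmic derivatives of $\lambda,\Gamma,\rho$ are $O(1/t)$.

(c) We have $1\le k\le K_d$.

(d) As $t/\beta^2\to\infty$, we have $\mu\sim t$, $\lambda\sim n_t$, $\rho^2\sim mn_t/(2t)$ and $k\to(d+3)/4$.

Call a sequence $(\nu_t)$ *negligible* if $\|\sum_{j=s}^{t-1}\nu_j\|\le C\iota(1+\log(t/s))$ for all $t_0\le s<t\le T$.

**Lemma 2 (Noise).**

(a) For predictable vectors $w_s$ of norm at most one, with high probability $\|\sum_{s\le t}w_s\epsilon_s\|\le\min(t^{0.55},\iota\beta\sqrt t)$ for all $\beta^{3/4}\le t\le T$.

(b) Let $w_t$ be $\mathcal F_t$-measurable scalars with $\sum_{2^i\le t<2^{i+1}}w_t^2\le C/\min(2^i,\beta^2)$ for every $i$. Then $w_t\epsilon_{t+1}$ and $w_t^2(1+\epsilon_{t+1}^2)$ are negligible with high probability. This covers $w_t=O(1/\lambda_t)$.

(c) Let $\nu$ be negligible. If $x_{t+1}=(1-\gamma_t/t)x_t+\nu_t+O(\varepsilon/t)$ on a subinterval of $[t_0,T]$ starting at $s$, with $\gamma_t\asymp1$, then $\|x_t\|\le\|x_s\|+C(\iota+\varepsilon)$ there.

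(d) If instead $x_{t+1}\le\max(x_t-c\sqrt\iota/t,\ \varepsilon)+\nu_t$, then $x_t\le\max(x_s,\varepsilon)+C\iota$.

At locked rounds, Lemma 1(c) and the hypotheses on $f$ give $\ell_t\xi_t+b_tk_t\asymp1$ and $\langle\vartheta_t,v_t\rangle\asymp1$. Hence
$$M_t\asymp M_t^*\asymp\lambda_t,\qquad p_t\le B_t\asymp\rho_t.\tag{9}$$
Averaging the increments of $M^*$ and using Lemma 1(d) gives, uniformly over $t\le\tau$,
$$M_t^*/\lambda_t\to f'(1)(1+\kappa)\quad\text{as }t/\beta^2\to\infty.\tag{10}$$

In the next lemma we drop the index $t$ and mark time $t+1$ by $+$. We write $\epsilon=\epsilon_{t+1}$, $\mu^\circ=\mu-me$, and $a=a_{t+1}=xv+y$ with $y\perp v$.

**Lemma 3 (One locked round).** The following hold with $\mathcal F_t$-measurable error terms.

(a) We have $M=\mu^\circ R-(\mu^\circ-\lambda)\langle\vartheta,v\rangle$, $R\asymp1$ and $\|\widehat\theta-v\|\lesssim\rho D$. Moreover, $\|N-Mv\|\lesssim\lambda(\rho D+\delta\|U^\top v\|)$.

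(b) For some $\varsigma\asymp1$ and $\phi\asymp1/L$,
$$\|y\|^2=\rho^2-\varsigma e/\Gamma+O(\rho^2D),\qquad x=\alpha+O(\rho^2\delta),$$
$$\langle G,y\rangle\ge0,\qquad \langle G,y\rangle-\phi\,y^\top Fy\ge c\rho^2D.$$

(c) We have $v_+=(v+z)/\|v+z\|$, where $z\perp v$ and $z=\alpha y/\Gamma+O(\rho\delta/\Gamma)$. Moreover,
$$e_+=e+\frac{\|y\|^2-\rho^2}{m}+O(\rho^2/\Gamma),\qquad \|F_+\|^2\le\|F\|^2+2y^\top Fy+O(\rho^4).$$

(d) We have $\Delta N=(\ell\theta^\star+b_tk_tv)\Delta\lambda+a\epsilon+E$, where $\|E\|\lesssim\rho^2(\delta+\tilde p^2)$ and $\|U^\top E\|\lesssim\rho^3(\delta+\tilde p^2)$.

(e) For some $J\asymp1/\Gamma$, we have $\|G_+\|\le\|G-Jy+O(\rho\bar\delta/\Gamma)+O(\rho/\lambda)\,\epsilon\|$.

## Appendix B. Proofs of Theorem 1, Corollary 1 and Theorem 2

### B.1 Proof of Theorem 1

Here $\gamma>0$, and $\tau>T$ with high probability.

**Step 1: reduction to a martingale.** Unroll (6) from $t_1$, using $\prod_{i=j}^{t-1}(1-\gamma/i)=(1+o(1))(j/t)^\gamma$. The martingale part, stopped at $\tau$, is bounded in $L^2$. By (8), the terms involving $\delta_j$ contribute $O(1/\beta)$ in $L^1$. Hence $\overline W_t=\mathbb E[\|W_t\|;t<\tau]$ satisfies
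$$\overline W_t\le C+C\beta(t_1/t)^\gamma+o(1)\sum_{j=t_1}^{t-1}(j/t)^\gamma\,\overline W_j/j.$$
Induction gives $\overline W_t\lesssim1+\beta(t_1/t)^{\gamma/2}$. Since $\beta=T^{o(1)}$, the initial term and both error terms vanish at time $T$. Thus
$$W_T=\sum_{j=t_1}^{T-1}(j/T)^\gamma\,\mathbf 1_{\{j<\tau\}}\,\Xi_j\epsilon_{j+1}+o_p(1).$$

**Step 2: the covariance.** By Proposition 2, with high probability and uniformly on $[t_1,T]$,
$$U^\top\Lambda_tU=\lambda_tI+O(\Gamma_tp_t^2+L_t\delta_t)=n_t(I+o(1)),\qquad a_{t+1}=\theta^\star+o(1).\tag{11}$$
The increments of this matrix are $U^\top a_{t+1}a_{t+1}^\top U$. Summation by parts shows that the conditional covariance of the martingale converges in probability to
$$\frac{\sigma^2I}{f'(1)^2(1+\kappa)^2}\int_0^1x^{2\gamma}\frac{dx}{2x}=\frac{\sigma^2I}{f'(1)^2(1-\kappa^2)}.$$
The conditional fourth moments of its increments sum to $O(1/t_1)$. Convergence of the conditional covariance to a constant, together with this Lyapunov condition, implies asymptotic normality (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device).

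**Step 3: conclusion.** By (8), $\beta D_T=o_p(1)$. So (7) transfers the limit from $W_T$ to $v_T$ and $\widehat\theta_T$. The eigenvalue claim follows from (4) and Lemma 1.

Taking traces in (11) gives $\sum_{s\le t}(1-\langle a_s,\theta^\star\rangle^2)\sim mn_t$. Also $f(1)-f(x)\sim f'(1)(1-x^2)/2$ as $x\to1$, and the first $t_1$ rounds contribute $o(n_T)$. Therefore $\mathrm{Reg}_t=(1+o_p(1))f'(1)mn_t/2$ for $t=T$ and for $t=\lfloor T/4\rfloor$. ∎

### B.2 Proof of Corollary 1

We have $\bar r_t=f(1)-\mathrm{Reg}_t/t+O_p(t^{-1/2})$ and $n_T/T\asymp\beta T^{-1/2}$. The last step of B.1 gives
$$\bar r_T-\bar r_{\lfloor T/4\rfloor}=(1+o_p(1))f'(1)\frac{mn_T}{2T}.$$
Hence $\widehat\ell$ and $\widehat\kappa$ are consistent. So is $\widehat\sigma^2$, by (11) and the martingale law of large numbers. Finally, $\|\widehat\theta_T-\theta^\star\|=(1+o_p(1))\|U^\top\widehat\theta_T\|$, and Slutsky's lemma applies. ∎

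### B.3 Proof of Theorem 2

For $t\ge\beta^2$ we have $\sqrt{n_t}\rho_t\asymp\beta$. If $\kappa<1$, Proposition 2 and Lemma 3(a) give $\mathcal E_T\lesssim\bar\delta$ with high probability.

Let $\kappa>1$. By Propositions 2 and 4, with high probability $\tau<T$ and (4) holds at $\tau$. Hence $B_\tau<p_\tau\le\bar\delta$, which forces $\tau/\beta^2\to\infty$. By (10) and Lemma 1(d),
$$\sqrt{n_\tau}\,B_\tau/\beta\to(1+\kappa)/\sqrt{d^2-1}.$$
Lemma 3(a) uses only (4) at the current time, so $\|\widehat\theta_\tau-v_\tau\|=o(\rho_\tau)$. The claim follows. ∎

## Appendix C. Proof of Theorem 3

We are in case B, so $\kappa>1$. Constants in this appendix depend only on $d$, except those hidden in $o(\cdot)$ and in the word "negligible". We take $\eta$ small, then $b$ large, then $T$ large. Put $f_1=b+1$ and $\underline\lambda_t=\lambda_{\min}(\Lambda_t)$, and define
$$Q_t=\sum_{s\le t}\|a_s-\theta^\star\|^2,\quad P_t=\sqrt{Q_t/t},\quad q_t=\frac{Q_t}{\beta\sqrt t},\quad l_t=P_t^2q_t^{-1/4},\quad Z_t=\frac{\|\overline\theta_t\|/f_1-1}{l_t}.$$
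We prove by induction that, with high probability, for all $\tau\le t\le T$,
$$\sum_{s\le t}\|a_s-\widehat\theta_t\|^2\le\eta^2Q_t,\qquad \frac{\beta\sqrt t}{\underline\lambda_t}\le q_t^{1/10},\qquad Z_t\le2.\tag{12}$$
The first inequality says that the estimate stays much closer to the past actions than to the truth.

**Step 1: facts about one action.** Let $a=a_{t+1}$, and let $\mathcal I$ be the maximum in (2). The Lagrange condition is
$$\mathcal Ia=\widehat\theta_t+\beta\Lambda_t^{-1}a/\|a\|_{\Lambda_t^{-1}}.$$
Let $u$ be a bottom unit eigenvector with $\langle u,\widehat\theta_t\rangle\ge0$. Testing the direction of $\widehat\theta_t+\beta\underline\lambda_t^{-1/2}u$ gives $\mathcal I^2\ge1+\beta^2/\underline\lambda_t$. In an eigenbasis, the coordinates of $a$ and $\widehat\theta_t$ have nonnegative products, because sign changes preserve the bonus. Thus, when $\underline\lambda_t\ge\beta^2$,
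$$\|a-\widehat\theta_t\|\le\frac{\beta}{\sqrt{\underline\lambda_t}},\qquad \|a\|_{\Lambda_t^{-1}}\ge\frac{\beta}{3\underline\lambda_t},\qquad \frac{\langle\widehat\theta_t,a\rangle}{t+1}\le\langle\widehat\theta_t,\Lambda_t^{-1}a\rangle\le2\|a\|^2_{\Lambda_t^{-1}}.\tag{13}$$
The first bound appears in Fan, Tan and Wei, and a version of the second in Ben Yahmed et al. (2026).

**Step 2: the state at $\tau$.** By Propositions 2 and 4, $\tau=T^{o_p(1)}$, and with high probability (4) holds at $\tau$ while (5) fails. Proposition 1 and Lemma 1(c) give $M^*\asymp b\lambda$. Hence $2\ge p_\tau\gtrsim b\rho_\tau$, and so $\tau\gtrsim b^4\beta^2$.

For $\beta^2\le s<\tau$, Lemma 3(b,c) gives
$$\|a_{s+1}-v_\tau\|\le2\rho_s+\sum_{j\ge s}2\rho_j/\Gamma_j\lesssim\rho_s.$$
Consequently,
$$\sum_{s\le\tau}\|a_s-\widehat\theta_\tau\|^2\lesssim\beta\sqrt\tau,\qquad q_\tau\gtrsim b^2.\tag{14}$$
Locking gives $\beta\sqrt t/\underline\lambda_t\le C$ on $[\tau/3,\tau]$. In particular, $\underline\lambda_t\ge\beta^2$ for $t\ge\tau/3$. Lemma 3(a) gives $\|\overline\theta_\tau\|\le f_1(1+C\rho_\tau^2)$, so $Z_\tau\le Cq_\tau^{-3/4}\le1$. Thus (12) holds at $\tau$.

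**Step 3: consequences of the induction hypothesis.** Suppose that (12) holds on $[\tau,t]$, and put $t'=t+1$. For $j\in[\tau,t]$ we have $\beta^2/\underline\lambda_j\le P_j^2q_j^{-0.9}$. As long as $q_j\ge q_\tau$, (13) gives $\|a_{j+1}-\widehat\theta_j\|\le\eta P_j$. The triangle inequality then gives
$$\big|\|\widehat\theta_j-\theta^\star\|-P_j\big|\le\eta P_j,\qquad (1-2\eta)^2\le j\,\Delta Q_j/Q_j\le(1+2\eta)^2.\tag{15}$$
So $q_j$ increases, and these bounds hold throughout $[\tau,t]$. They imply
$$P_j\ge P_s(s/j)^{2\eta}\quad(\tau\le s\le j\le t'),\qquad l_j/l_{j+1}\le1+0.2/j\quad(\tau\le j\le t).\tag{16}$$
They also show that $Q,q,P,l$ change by bounded factors when time doubles.

Finally, $f_1/2\le\|\overline\theta_j\|\le2f_1$. The upper bound follows from $Z_j\le2$. The lower bound follows from $(j+1)\|\overline\theta_j\|\ge\langle\widehat\theta_j,h_j\rangle$, the first part of (12), and Lemma 2(a).

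**Step 4: the smallest eigenvalue.** Let $s=\lfloor t'/2\rfloor$. The top eigenvalue grows by a bounded factor between $s$ and $t'$, and the others are at most $1+Q_{t'}$. By (13),
$$\frac{\beta^2t'}{\underline\lambda_{t'}^2}\lesssim\sum_{j=s}^{t}\|a_{j+1}\|^2_{\Lambda_j^{-1}}\le2\log\frac{\det\Lambda_{t'}}{\det\Lambda_s}\le C+2m\log\frac{1+Q_{t'}}{\underline\lambda_s}\lesssim\log q_{t'}.\tag{17}$$
Since $q_{t'}\ge q_\tau$ is large, this proves the second part of (12) at $t'$.

**Step 5: the norm of the estimate.** We have $\Delta\overline\theta_j=\Lambda_{j+1}^{-1}a_{j+1}(\varrho_j+\epsilon_{j+1})$, where
$$\varrho_j=f(\langle a_{j+1},\theta^\star\rangle)-\langle a_{j+1},\overline\theta_j\rangle\le-f_1l_j(Z_j-0.1),\qquad|\varrho_j|\le3f_1.$$
By (13), $g_j=\langle\widehat\theta_j,\Lambda_{j+1}^{-1}a_{j+1}\rangle$ lies in $[0.9/j,\,1]$. Moreover,
$$\|\overline\theta_{j+1}\|\le\|\overline\theta_j\|+g_j(\varrho_j+\epsilon_{j+1})+\|\Lambda_{j+1}^{-1}a_{j+1}\|^2(\varrho_j+\epsilon_{j+1})^2/f_1.$$

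The mean of the first $j$ actions has squared $\Lambda_j^{-1}$-norm at most $1/j$, and it lies within $2\eta P_j$ of $a_{j+1}$. Hence $\|a_{j+1}\|^2_{\Lambda_j^{-1}}\lesssim q_j^{1.1}/j$. Note that $l_j=q_j^{3/4}\beta/\sqrt j$. By (13) and (17), on the part of any dyadic block inside $[\tau,t]$,
$$\sum\frac{g_j^2}{l_{j+1}^2}\lesssim\frac{q^{-0.4}\log q}{\beta^2},\qquad \sum\frac{\|\Lambda_{j+1}^{-1}a_{j+1}\|^2}{l_{j+1}}\lesssim\frac{q^{-0.65}\log q}{\beta^2},$$
where $q$ is any value of $q_j$ on that part.

Set these weights to zero before $\tau$ and from the first failure of (12) onward. Lemma 2(b) then applies, and for a negligible $\nu$,
$$Z_{j+1}\le\frac{l_j}{l_{j+1}}\big[(1-g_j)Z_j+0.1g_j\big]+\nu_j\le\max(Z_j-0.4/j,\ 1.1)+\nu_j.$$
Lemma 2(d) gives $Z_{t'}\le2$. The same noise bound gives $\|\widehat\theta_{t'}-\widehat\theta_t\|=o(P_t)$. So the first part of (12) holds at $t'$ with $2\eta$ in place of $\eta$.

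**Step 6: restoring the constant.** If $\tau\le s\le j\le\min(2s,t')$, then both $\widehat\theta_s$ and $\widehat\theta_j$ lie within $C\eta P_s$ of the mean of the first $s$ actions. Chaining along doubling times with (16) gives $\|\widehat\theta_s-\widehat\theta_{t'}\|\lesssim\eta P_{t'}(t'/s)^{1/8}$.

Put $\psi_s=\|a_s-\widehat\theta_{t'}\|$. Using (14) for $s\le\tau$, and $P_{t'}\le2$, we obtain
$$\sum_{s\le t'}\psi_s^4\lesssim(q_\tau^{-1}+\eta^4)\,Q_{t'}.$$
Take the inner product of $\Lambda_{t'}\overline\theta_{t'}=h_{t'}$ with $\widehat\theta_{t'}$. With $x_s=\langle a_s,\widehat\theta_{t'}\rangle$, this reads
$$\|\overline\theta_{t'}\|\Big(1+\sum x_s^2\Big)=\sum x_s\Big(f_1-\tfrac12\|a_s-\theta^\star\|^2\Big)+\Big\langle\widehat\theta_{t'},\sum a_s\epsilon_s\Big\rangle.$$
Since $x_s(1-x_s)=\psi_s^2/2-\psi_s^4/4$, the bound $Z_{t'}\le2$ and Lemma 2(a) give
$$\sum_{s\le t'}\psi_s^2\le C\big(b^{-1}+q_\tau^{-1/4}+\eta^4\big)Q_{t'}\le\eta^2Q_{t'}.$$
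This completes the induction.

Finally, $P_\tau^2\ge\beta/\sqrt\tau$, so (16) gives $P_T\ge T^{-2\eta-o_p(1)}$. We have $\mathrm{Reg}_T=TP_T^2/2$ and $\|\widehat\theta_T-\theta^\star\|\ge(1-\eta)P_T$. Replacing $\eta$ by $\eta/5$ proves the theorem. ∎

## Appendix D. Proofs of Propositions 1–4

### D.1 Analysis of Phase I

**Step 1: near isotropy.** Put $X_t=\Lambda_t-(1+t/d)I$, $a=a_{t+1}$ and $\underline\lambda=\lambda_{\min}(\Lambda_t)$. Comparison with a bottom eigenvector gives $\beta\|a\|_{\Lambda_t^{-1}}\ge\beta\underline\lambda^{-1/2}-1$. Hence
$$\frac{a^\top\Lambda_ta-\underline\lambda}{t+1}\le1-\underline\lambda\|a\|^2_{\Lambda_t^{-1}}\le\frac{2\sqrt{t+1}}\beta.$$
Since $X_t$ is traceless, $\lambda_{\min}(X_t)\le-\|X_t\|/d$. Thus
$$\Delta\|X_t\|^2\le-2\|X_t\|/d+4(t+1)^{3/2}/\beta+1,$$
and so $\|X_t\|\lesssim1+t^{3/2}/\beta$. On $[\beta^{3/4},t_0]$ it follows that $\Lambda_t=(t/d)(I+o(1))$. The direction $\widehat h_t$ of $h_t$ is therefore $\widehat\theta_t+o(1)$, where we set $\widehat h_t=\widehat\theta_t$ if $h_t=0$.

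**Step 2: the index on short windows.** For $t$ in this range, put $H=2(t/d)^{3/2}/\beta$ and $w=\lceil\sqrt{Ht}\rceil$, so that $1\ll H\ll w\ll t$. For $|j-t|\le w$, the matrices $Y_j=X_j/H$ are bounded. Expanding the bonus shows that $a_{j+1}$ maximizes $\langle a,\widehat\theta_j\rangle-a^\top Y_ja$ over the sphere, up to $o(1)$.

For a unit vector $v$ and a traceless symmetric matrix $Y$, let
$$\Psi_v(Y)=\max_{\|a\|=1}\ \langle a,v\rangle-a^\top Ya.$$
The uniform law on the cone $\langle a,v\rangle=d^{-1/2}$ has second moment $I/d$. Hence $\Psi_v\ge d^{-1/2}$, with equality at $Y_v=\frac{\sqrt d}2(vv^\top-I/d)$.

This minimizer is unique. If $Y$ is a minimizer, every point $a$ of the cone maximizes both objectives. Comparing values and tangential gradients gives $(Y-Y_v)a=0$, and the cone spans $\mathbb R^d$.

**Step 3: $\|h_t\|\asymp t$ for $\beta^{4/5}/2\le t\le t_0$.** The upper bound follows from Lemma 2(a). In case A, the inequality $xf(x)\ge f(0)x+x^2\min f'$ and Step 1 give
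$$\langle h_t,\theta^\star\rangle/t\ge\min f'/d-|f(0)|/\sqrt d-o(1)\ge c>0.$$

In case B, Step 2 gives
$$\Delta\|Y_j\|^2\le\frac2H\big(\langle a_{j+1},\widehat\theta_j\rangle-d^{-1/2}+o(1)\big).$$
So the nonnegative numbers $\langle a_{j+1},\widehat\theta_j\rangle$ average at least $d^{-1/2}-o(1)$ on each window of length $w$. Since $\Delta\|h_j\|\ge\langle a_{j+1},\widehat h_j\rangle r_{j+1}$ and $f\ge b-1$, we get $\|h_t\|\ge(b-1-o(1))\,t/\sqrt d$.

**Step 4: tracking.** For $\beta^{4/5}\le t\le t_0$, Step 3 implies that $\widehat\theta_j=v+o(1)$ on $[t-w,t]$, where $v=\widehat\theta_t$. Near-optimality of $a_{j+1}$ gives
$$\Delta\|Y_j-Y_v\|^2\le-\frac2H\big(\Psi_v(Y_j)-\Psi_v(Y_v)-o(1)\big).$$
By uniqueness and compactness, the bracket is bounded away from zero outside any fixed neighborhood of $Y_v$. As $w\gg H$, we obtain $Y_t=Y_v+o(1)$, uniformly in $t$. In particular, $\langle a_{t+1},\widehat\theta_t\rangle=d^{-1/2}+o(1)$.

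At $t_0$, Lemma 1(a) now gives
$$\Lambda_{t_0}=\lambda_{t_0}I+\Gamma_{t_0}\big(\widehat\theta_{t_0}\widehat\theta_{t_0}^\top+o(1)\big).$$
Thus $\delta_{t_0}=o(1)$ and $M_{t_0}/\lambda_{t_0}=d\|h_{t_0}\|/t_0+o(1)$. The bounds on $M_{t_0}$ follow from Step 3.

**Step 5: alignment in case A.** On a window $(t,t+w]$, put $v=\widehat h_t$, $\xi=\langle v,\theta^\star\rangle$ and $z_j=\langle a_j,\theta^\star-\xi v\rangle$. The window mean of $a_ja_j^\top$ is $I/d+o(1)$, and $\langle a_j,v\rangle=d^{-1/2}+o(1)$. So $z_j$ has mean $o(1)$ and mean square $(1-\xi^2)/d+o(1)$.

Also $\langle a_j,\theta^\star\rangle=\xi/\sqrt d+z_j+o(1)$. The noise sum is $o(w)$, because $w\gtrsim t^{5/8}$. Therefore
$$\langle h_{t+w}-h_t,\theta^\star-\xi v\rangle\ge w\big(\min f'\cdot(1-\xi^2)/d-o(1)\big).$$
Thus $\xi$ increases over the window by at least $(w/t)(c(1-\xi^2)-o(1))$. It is positive by Step 3, and the ratios $w/t$ of successive windows in $[\beta^{4/5},t_0]$ sum to order $\log\beta$. Hence $\xi\to1$ at $t_0$. ∎

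### D.2 Analysis of Phase II

All estimates below concern locked rounds up to $T$. Noise weights are set to zero from $\tau$ onward.

**Step 1: control of $D_t$.** Let $V_t=A\|G_t\|^2/\rho_t^2+\|F_t\|^2/L_t^2$, so that $V_t\asymp D_t^2$. Choose the constant $A$ so that $AJ/\rho^2\ge1/(\phi L^2)$ in Lemma 3. Since $\langle G,y\rangle\ge0$, Lemma 3(b) gives
$$-\frac{2AJ}{\rho^2}\langle G,y\rangle+\frac2{L^2}y^\top Fy\le-\frac{2}{\phi L^2}\big(\langle G,y\rangle-\phi\,y^\top Fy\big)\le-\frac{cD}\Gamma.$$
The error in Lemma 3(e) and the changes in $\rho$ and $L$ cost $O(\bar\delta D/\Gamma)$, which is absorbed. Hence
$$V_{t+1}\le V_t-\frac{cD_t}{\Gamma_t}+w_t\epsilon_{t+1}+C\Big(\frac1{\Gamma_t^2}+\frac{\epsilon_{t+1}^2}{\lambda_t^2}\Big),\tag{18}$$
where $w_t=O(1/\lambda_t)$ is $\mathcal F_t$-measurable. Since $1/\Gamma_t\lesssim\iota^2$, Lemma 2(b,d) with $\varepsilon=2\iota$ gives $V_t\lesssim\iota$. Thus $D_t\lesssim\bar\delta^2$.

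**Step 2: control of $e_t$.** Lemma 3(b,c) gives
$$|e_{t+1}|\le(1-c/\Gamma_t)|e_t|+C\rho_t^2(D_t+1/\Gamma_t).\tag{19}$$
Divide by the increasing sequence $L_t\asymp\rho_t^2\Gamma_t$. Induction gives $|e_t|/L_t\lesssim\bar\delta^2$, so $\delta_t\lesssim\bar\delta^2$.

**Step 3: control of $M_t$.** We have $N/\|N\|=v+O(\delta)$ and
$$0\le\Delta\|N\|-\langle N/\|N\|,\Delta N\rangle\le\|\Delta N\|^2/(2\|N\|).$$
By Lemma 3(d), the sequence $x_t=\|N_t\|/M_t^*-1$ satisfies
$$x_{t+1}=\Big(1-\frac{\Delta M_t^*}{M^*_{t+1}}\Big)x_t+\nu_t+O(\bar\delta^2/t)$$
with $\nu$ negligible. Lemma 2(c) gives $|M_t/M_t^*-1|\lesssim\bar\delta^2$.

**Step 4: the transverse component.** Put $u_t=U^\top N_t/M_t^*$. Lemma 3(a,d) gives
$$\|u_t-U^\top v_t\|\lesssim\bar\delta\|u_t\|+\rho_tD_t,\tag{20}$$
$$u_{t+1}=\Big(1-\frac{\gamma_t}t\Big)u_t+\frac{U^\top a_{t+1}}{M^*_{t+1}}\epsilon_{t+1}+O\Big(\frac{\bar\delta\|u_t\|+\rho_t\delta_t}{t}\Big),\qquad\gamma_t=\frac{t\,\ell_t\xi_t\Delta\lambda_t}{M^*_{t+1}}.\tag{21}$$
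Here $\|U^\top a_{t+1}\|+\|u_t\|\lesssim\rho_t$. By (10), $\gamma_t\to1/(2(1+\kappa))=\gamma+1/4$ as $t/\beta^2\to\infty$.

In case A we have $\gamma_t\asymp1$ and $\|u_t\|\lesssim\bar\delta$. Lemma 2(c) improves this to $\|u_t\|\lesssim\bar\delta^2$, so $p_t\lesssim\bar\delta^2$.

**Step 5: closing the argument.** The left side of (4) is now $O(\bar\delta^2)$ at locked rounds. One further round increases it by $O(1/\Gamma_t+(1+|\epsilon_{t+1}|)/\lambda_t)=O(\iota)$. So (4) also holds at $\tau\wedge T$.

In case A with $\kappa<1$, choose a constant $K$ such that $\gamma_t\ge1/4+\gamma/2$ for $t\ge K\beta^2$. Before that time, $\rho_t\asymp1$ and Step 4 gives $p_t/\rho_t\lesssim\bar\delta^2$. After it, apply Lemma 2(c) to $t^{1/4}\beta^{-1/2}u_t$, whose gain is $\gamma_t-1/4+O(1/t)$. This gives $p_t/\rho_t\lesssim\bar\delta$. One round changes $p_t$ by $O(\rho_t/\Gamma_t)$, and $B_t\asymp\rho_t$. Hence (5) cannot fail by time $T$. ∎

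### D.3 Analysis of Phase III

Inequalities (18)–(21) hold at every locked round, without conditioning on a noise event. Multiplying (20) and (21) by $\sqrt{n_t}$ and $\sqrt{n_{t+1}}$, and using (10) and Lemma 3(a), gives (7) and (6).

For (8), put $\overline V_t=\mathbb E[V_t;t<\tau]$. For $t\ge\beta^2$, (18) yields
$$\overline V_{t+1}\le\overline V_t-\frac ct\,\mathbb E[D_t;t<\tau]+\frac C{\beta^2t}.\tag{22}$$
At locked rounds $V_t\lesssim\bar\delta D_t$. Hence $\overline V_t\lesssim\bar\delta\beta^{-2}+(2\beta^2/t)^{c/\bar\delta}$, which is $o(\beta^{-2})$ for $t\ge\beta^3$. This is the first bound in (8).

Summing (22) gives $\sum_{j=t}^{2t}\mathbb E[D_j;j<\tau]/j\lesssim\beta^{-2}$ for $t\ge\beta^3$. Sum (19) from $\lceil\beta^3\rceil$, using $\rho_j^2\asymp L_j/j$. For $t\ge\beta^7$ we obtain
$$\mathbb E[|e_t|;t<\tau]\lesssim\beta^{5/2}+\beta^{-2}L_t\lesssim\beta^{-2}L_t.$$
The second bound in (8) follows. ∎

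### D.4 Analysis of Phase IV

Here $\gamma<0$. Put $\Phi(W)=\log(K+\|W\|^2)$ and $\sigma_t^2=\sigma^2(a_{t+1})$. For $t_1\le t<\tau$, Taylor's formula and (6) give
$$\mathbb E[\Delta\Phi(W_t)\mid\mathcal F_t]\ge\frac{(2|\gamma|-o(1))\|W_t\|^2/t+\sigma_t^2\|\Xi_t\|^2}{K+\|W_t\|^2}-\frac{2\sigma_t^2\|W_t\|^2\|\Xi_t\|^2}{(K+\|W_t\|^2)^2}-\frac{C\beta\delta_t+o(1)}t.$$
Choose $K\ge1$ so that $2\sigma_t^2\|\Xi_t\|^2/K\le|\gamma|/t$. If $\|W_t\|\le1$, then $p_t=o(\rho_t)$ by (7), so $\|\Xi_t\|^2\gtrsim1/t$. Thus the drift is always at least $(c-C\beta\delta_t)/t$.

Let $t_2=\lfloor e^\beta\rfloor$. On $\{\tau>t_1\}$ we have $\|W_{\tau\wedge t_2}\|\lesssim\beta+\sup_t|\epsilon_{t+1}|/\sqrt t$, and this supremum has bounded mean. Summing the drift and using (8) gives
$$\mathbb E\sum_{t_1\le t<\tau\wedge t_2}\frac1t\lesssim\log\beta+\frac{\log t_2}\beta\lesssim\log\beta.$$
Since $\log t_2\gg\log\beta$, Markov's inequality completes the proof. ∎

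## Appendix E. Proof of auxiliary lemmas

### E.1 Proof of Lemma 1

The initial condition reads
$$1+\frac{m(1+\pi)}2=\frac{\beta^2(1-\pi)^2(1+m\pi)}{\pi^2(t_0+d)}.$$
It has a root in $(0,1)$, and any root tends to $1$. The identity $\Gamma=\lambda\sqrt{\mu(1+m\zeta)}/\beta$ then gives the value of $\Gamma_{t_0}$.

With primes denoting derivatives in $\log\mu$,
$$\pi'=-(1-\zeta)\pi,\qquad \frac{m\zeta'}{1+m\zeta}=\frac{1+\pi-2\zeta}{1-\pi}.$$
The region
$$\frac{1+\pi}2\le\zeta\le\bar\zeta(\pi):=\frac{1+3\pi}{2(1+\pi)},\qquad0<\pi<1,$$
is invariant. On its lower boundary, $\zeta'=0>\pi'$. On its upper boundary,
$$-\zeta'>\frac{\zeta\pi}{1+\pi}\ge\frac{\pi(1-\zeta)}{(1+\pi)^2}=-(\bar\zeta(\pi))'.$$
In this region $\pi$ and $\zeta$ are nonincreasing, $\zeta\in[1/2,1]$ and $|\zeta'|\le2\pi$. Together with $\beta\Gamma\asymp\lambda\sqrt t$ and $\lambda+\Gamma\asymp t$, this gives global existence and parts (a) and (b).

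Since $\dot\alpha\ge0$, we have $k\ge1$. Differentiating (3) gives
$$k=\frac{4-(1+\pi)/\zeta+m(\zeta-2\pi+3\zeta\pi)}{2\sqrt{1+m\zeta\pi}}.$$
As $t/\beta^2\to\infty$, we have $\pi\to0$ and $\zeta\to1/2$, which gives (d).

For the upper bound in (c), put $A=K_d-1-m/4\ge0$. Concavity of the square root and $K_d\ge\sqrt d$ give
$$2K_d\sqrt{1+m\zeta\pi}\ge2K_d(1-\zeta\pi)+2d\,\zeta\pi.$$
The numerator of $k$ minus the right side equals
$$2-\frac{1+\pi}\zeta+m\Big(\zeta-\frac12-2\pi+\frac32\zeta\pi\Big)-2A(1-\zeta\pi).$$
This increases in $\zeta$. At $\zeta=\bar\zeta(\pi)$ it equals
$$\frac{1-\pi}{(1+\pi)(1+3\pi)}\Big[2\pi(1+\pi)-\frac m4\pi(1+3\pi)-A(2+3\pi)(1+3\pi)\Big],$$
which is nonpositive because $m/4+A\ge2$. ∎

### E.2 Proof of Lemma 2

Part (a) follows from the maximal sub-Gaussian martingale inequality on the intervals $[1,2^i]$ and a union bound.

For (b), fix a dyadic block and let $n=\min(2^i,\beta^2)$. The same inequality bounds all partial sums of $w_t\epsilon_{t+1}$ by $\iota$, except with probability $2e^{-c\iota^2n}$. Since $\mathbb E[e^{z\epsilon_{t+1}^2}\mid\mathcal F_t]\le e^{Cz}$ for $0\le z\le c$, we also have $\sum w_t^2\epsilon_{t+1}^2\le\iota$, except with probability $Ce^{-c\iota n}$. Over the blocks meeting $[t_0,T]$, the failure probabilities total at most
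$$C(\log\beta)e^{-c\iota^2\beta}+C(\log T)e^{-c\iota^2\beta^2}\to0.$$
An interval $[s,t]$ meets $O(1+\log(t/s))$ blocks.

For (c), unroll the recursion. The weight on $\nu_j$ increases in $j$ and is $O((j/t)^c)$. Summation by parts therefore bounds the contribution of $\nu$ by $C\iota$.

For (d), unroll back to the last round at which the maximum equals $\varepsilon$, or to $s$. Since $\sqrt\iota\gg\iota$, the drift absorbs the logarithmic term in the bound on $\nu$. ∎

### E.3 Proof of Lemma 3

Write $\lambda^\circ=\lambda+e$, and let $S=\lambda^\circ\Pi+F$, regarded as an operator on $v^\perp$.

**(a)** The formula for $M$ follows from the definition of $N$. It expresses $R$ as a convex combination of $M/\lambda$ and $\langle\vartheta,v\rangle$, so $R\asymp1$ and $\|\widehat\theta-v\|\lesssim\|G\|$. Also
$$\Pi N=\lambda G+(S-\lambda\Pi)(G-\ell\,\Pi\theta^\star).$$
Now use $\|\Pi\theta^\star\|=\|U^\top v\|$ and $L\lesssim\lambda$.

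**(b)** Put $g=\Pi\widehat\theta=G/\|\overline\theta\|$. Changing the sign of $x$ or of $y$ preserves the bonus, so $x\ge0$ and $\langle g,y\rangle\ge0$. Write $y=\sqrt q\,\omega$ with $\|\omega\|=1$ and $\langle g,\omega\rangle\ge0$. The index is
$$\sqrt{1-\|g\|^2}\sqrt{1-q}+\langle g,\omega\rangle\sqrt q+\beta\sqrt{1/\mu^\circ+qH},$$
where
$$H=\omega^\top S^{-1}\omega-1/\mu^\circ=(1/\lambda^\circ-1/\mu^\circ)(1+O(D)).$$
It is concave in $q$.

If $g=0$ and $F=0$, the maximizer $q^\circ$ is given by (3) at $(\mu^\circ,\lambda^\circ)$. The right side of (3) decreases in $e$ at a rate comparable to $1/\mu+\pi/\Gamma=1/\Gamma$. Hence $q^\circ=\rho^2-\varsigma e/\Gamma$ with $\varsigma\asymp1$.

On $|q-\rho^2|\le c\rho^2$, both terms of this unperturbed index have derivatives of order one. Its second derivative is at most $-c(1+\Gamma/\lambda)\le-c'/\rho^2$. Restoring $g$ and $F$ changes the first derivative by $O(D)$. Thus $q=q^\circ+O(\rho^2D)$, which proves the claims about $\|y\|$ and $x$.

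Now fix $q$ and expand in $F$. Up to a term independent of $\omega$, the index equals
$$\langle g,y\rangle-\phi_0\,y^\top Fy+O(\rho^2\delta\|F\|/L),\qquad \phi_0=\frac{\mu}{2\alpha\lambda\Gamma}\asymp\frac1L.$$
Taking for $\omega$ a suitably signed bottom eigenvector of $F$ makes the first two terms at least $\phi_0q\|F\|/m$. Taking $\omega$ along $g$ makes them at least $\sqrt q\|g\|-\phi_0q\|F\|$. The larger of these values is at least $c\rho^2D$, which dominates the error term. Set $\phi=\|\overline\theta\|\phi_0$.

**(c)** The new top eigenvalue $\mu_+^\circ$ lies in $[\mu^\circ,\mu^\circ+1]$. The eigenvector equation gives
$$z=x(\mu^\circ_+\Pi-S-yy^\top)^{-1}y,\qquad \mu_+^\circ=\mu^\circ+x^2+x\langle y,z\rangle.$$
The inverted operator is $\Gamma(\Pi+O(\delta))$, which yields the expansion of $z$.

By interlacing, each remaining eigenvalue is at most the corresponding eigenvalue of $S+yy^\top$. Comparing traces, the total deficit is $x\langle y,z\rangle=O(\rho^2/\Gamma)$. The mean of these eigenvalues gives $e_+$, since $m\Delta\lambda=\rho^2+O(\rho^2/t)$. Their centered Euclidean norm is $\|F_+\|$. The bound on it follows because $\|F\|\rho^2/\Gamma\lesssim\rho^4$.

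**(d)** By (b) and (9), $\langle a,\theta^\star\rangle=\alpha+O(\rho^2\delta+\rho p)$. Taylor's formula at $\alpha$, which is exact in case B, gives
$$f(\langle a,\theta^\star\rangle)-\langle a,\vartheta\rangle=b_t(1-x/\alpha)+O\big(\rho^2(\delta+\tilde p^2)\big)=O\big(\rho^2(\delta+\tilde p^2)\big).\tag{23}$$
The definition of $N$ gives the identity
$$\Delta N=a\,(r_{t+1}-\langle a,\vartheta\rangle)+\vartheta\,\Delta\lambda-(\Lambda_+-\lambda_+I)\,\Delta\vartheta.$$
Here $\Lambda_+-\lambda_+I=\Gamma_+v_+v_+^\top+O(L\delta)$ and $\|\Delta\vartheta\|\lesssim\rho/\Gamma$. So the $O(L\delta)$ part contributes $O(\rho^3\delta)$.

Since $\ell+b_t/\alpha=f(\alpha)/\alpha$,
$$\langle v_+,\Delta\vartheta\rangle=\Delta\Big(\frac{f(\alpha)}\alpha\Big)-(1-\xi_+)\Delta\ell+O(\rho^2/\Gamma^2).$$
We have $\Delta\ell=O(\rho^2/t)$, and $\Delta\ell=0$ in case B. The derivative of $f(\alpha)/\alpha$ in $\alpha$ is $-b_t/\alpha^2$. Lemma 1(b) and the definition of $k_t$ therefore give
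$$\frac{b_t}\alpha\Delta\lambda-\Gamma_+\langle v_+,\Delta\vartheta\rangle=b_tk_t\Delta\lambda+O\big(\rho^2(\delta+\tilde p^2)\big).$$
Replacing $v_+$ by $v$ in the main term costs $O(\rho^3/\Gamma)$.

Thus $E$ consists of terms of size $O(\rho^3\delta)$ and of $O(\rho^2(\delta+\tilde p^2))$ multiples of $a$, $v$ and $v_+$. Each of these three vectors has a component of size $O(\rho)$ orthogonal to $\theta^\star$. This proves both bounds.

**(e)** The ridge update is $\overline\theta_+=\overline\theta+\Lambda^{-1}a\,\tilde r$, where
$$\tilde r=\frac{r_{t+1}-\langle a,\overline\theta\rangle}{1+\|a\|^2_{\Lambda^{-1}}},\qquad \|a\|^2_{\Lambda^{-1}}=O(1/t).$$
Subtracting $(R+x\tilde r/\mu^\circ)(v+z)$, which is parallel to $v_+$, gives
$$\|G_+\|\le\big\|G-Rz+(S^{-1}y-xz/\mu^\circ)\,\tilde r\big\|.$$
The coefficient of $\tilde r$ is $y/\lambda+O(\rho\delta/\lambda)$. By (23) and part (a),
$$\mathbb E[\tilde r\mid\mathcal F_t]=\frac{\alpha(\lambda R-M)}\Gamma+\ell\langle y,\theta^\star\rangle+O(\bar\delta\lambda/\Gamma).$$
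The terms containing $R$ cancel, and the claimed bound holds with
$$J=\frac{\alpha M}{\lambda\Gamma}-\frac{\ell\langle y,\theta^\star\rangle}\lambda.$$
Finally, $|\langle y,\theta^\star\rangle|\le\|y\|p$. By (4), (5) and $\Gamma\le\mu$, the second term is at most $1/2+o(1)$ times the first in absolute value. Hence $J\asymp1/\Gamma$. ∎
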